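# A Linear-Time (1+1/e+ε)-Approximation Algorithm for the Stable Marriage Problem with One-Sided Ties

Claude

*Autonomous unpublished manuscript*

**Abstract** Finding a largest weakly stable matching is NP-hard when preference lists are incomplete and the lists of one side contain ties. The best known approximation ratio is $1+1/e$ ($<1.3679$), and the algorithm that attains it first solves a linear program. Without a linear program, the best known ratio is $13/9$ ($>1.4444$). We give a deterministic proposal algorithm that solves no linear program and achieves the ratio $1+1/e+\varepsilon$ in linear time, for every fixed $\varepsilon>0$. The method also applies to the hospitals/residents problem. If all capacities are at least $c$ and only residents have ties, it gives a deterministic mechanism that is strategy-proof for residents and has ratio at most $1+(1+1/c)^{-c}$. If all capacities are at least $c$ and only hospitals have ties, it shows that Király's algorithm with a single lottery has ratio at most $1+1/e+O(1/\sqrt c)$ in expectation.

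**Keywords** stable marriage · one-sided ties · approximation algorithm · linear time · strategy-proofness · integrality gap

## 1 Introduction

In the *stable marriage problem*, men and women rank each other, and we look for a matching in which no man and woman would both rather be together. The Gale-Shapley algorithm [11] finds one in linear time by a sequence of proposals and rejections. Its simplicity is one reason why it is used to assign residents to hospitals and students to schools.

In such markets the lists are incomplete, and they often contain ties on one side. For example, applicants may rank hospitals strictly while hospitals sort applicants into a few grades [16]. The number of matched applicants then depends on how the ties are broken. The problem of finding a largest stable matching with ties and incomplete lists, *MAX SMTI*, is NP-hard even with one-sided ties [24].

Király [19] obtained the ratio $3/2$ for one-sided ties with a small change to the Gale-Shapley algorithm. A man rejected by everyone is *promoted* and goes through his list again, now winning ties against unpromoted men. Iwama, Miyazaki, and Yanagisawa [17] were the first to go below $3/2$. Their algorithm GSA-LP replaces the two states of a man by a numerical priority, read off from an optimal solution of a linear program (LP). They proved the ratio $25/17$ and showed that the integrality gap of the LP is at least $1+1/e$.

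Two lines of work followed. The first keeps the LP. Dean and Jalasutram [7] improved the analysis of GSA-LP to $19/13$. Lam and Plaxton [22] refined the use of the LP solution and reached $1+1/e$, through an infinite-dimensional factor-revealing program. The second line avoids the LP. Huang and Kavitha [15] gave a linear-time algorithm with ratio $22/15$, and Bauckholt, Pashkovich, and Sanità [3] showed that its exact ratio is $13/9$. This leaves the question of whether priorities must be computed by global optimization in order to approach the integrality gap.

**Our Contributions.** We show that the priorities can be fixed before the instance is seen. Give each man $k$ *tickets*, numbered $1,\dots,k$, and let each woman hold $k$ tickets. Run Király's algorithm on the tickets, breaking the remaining ties in favor of the smaller number, and extract a matching from the result. Let $A$ be the set of acceptable pairs. All of the following results are for one-sided ties.

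1. For $k$ a power of two, the algorithm runs in $O(k|A|)$ time and has ratio at most $1+(1+1/k)^{-k}$ (Theorem 1). This is $3/2$ for $k=1$, $13/9$ for $k=2$, $1.4096$ for $k=4$, and less than $1.38$ for $k=16$. In particular, we obtain the ratio $1+1/e+\varepsilon$ in $O(|A|/\varepsilon)$ time.
2. If ties have length at most $L$, the same algorithm has ratio at most $1+(1-1/L)^L+1/k$. It therefore achieves $1+1/e$, with no $\varepsilon$, in $O(L|A|)$ time (Theorem 2).
3. Suppose that hospitals have strict lists and capacities at least $c$, and that residents have ties. Then there is a deterministic stable mechanism that is strategy-proof for residents and has ratio at most $1+(1+1/c)^{-c}$ (Theorem 3). For unit capacities, Hamada, Miyazaki, and Yanagisawa [13] proved that no such mechanism beats $3/2$. Our result shows that this barrier disappears as soon as every hospital has two seats.
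4. Suppose that residents have strict lists, and that hospitals have ties and capacities at least $c$. Then Király's algorithm with one uniform lottery over the residents matches, in expectation, at least $\bigl(1-\frac1{2\sqrt c}\bigr)/(1+1/e)$ times the optimum (Theorem 4).
5. The integrality gap is a lower bound for every algorithm whose executions can be copied onto covers of the instance (Theorem 5). This class contains Király's algorithm, GSA-LP, and ours. Within it, our algorithm is optimal for every tie length as $k\to\infty$.

We do not improve the constant $1+1/e$ for unrestricted polynomial time. The improvements are in running time, in the information used to break ties, and in incentives. The LP appears only in the analysis, which also gives a short proof of the integrality gap bounds of [22, 23].

**Related Results.** With one-sided ties, MAX SMTI cannot be approximated with a ratio below $21/19$ unless P = NP, or below $5/4$ under the Unique Games Conjecture [12]. For ties of length at most $L$, Lam and Plaxton [23] obtain $1+(1-1/L)^L$ using the LP. With ties on both sides, the ratio $3/2$ is achievable [25], even in linear time [20, 26], and it is optimal under a strong form of the Unique Games Conjecture [9].

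Several ingredients of our algorithm are known. Promotion is due to Király [19], and its encoding as an instance with strict preferences appears in [13, 28]. Huang and Kavitha [15] introduced simultaneous proposals followed by the extraction of a matching. They used two proposals per man, and Koenemann, Pashkovich, and Tofigzade [21] used more for two-sided ties. In those algorithms, ties are resolved according to the history of the execution. Ours uses fixed ticket numbers.

When women are indifferent among all men, the first round of our algorithm is a discrete form of the probabilistic serial rule of Bogomolnaia and Moulin [4], which matches a $1-1/e$ fraction of a maximum matching [5]. The constant $(1+1/k)^{-k}$ is that of online $b$-matching [18], extended to unequal capacities in [1]. The prices in our analysis are adapted from primal-dual analyses of online matching [6, 8]. The new step is to combine such prices with the stability constraints.

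## 2 Preliminaries

An instance $I$ consists of men, women, a set $A$ of mutually acceptable pairs, and a nonempty preference list for each person. The men's lists are strict, and the women's lists may contain ties. We write $j\succ_m w$ if $m$ strictly prefers $j$ to $w$, and $j\succeq_m w$ if $j\succ_m w$ or $j=w$. For a woman $w$, the notation $i\succeq_w m$ means that she strictly prefers $i$ to $m$ or is indifferent between them.

A *matching* $M\subseteq A$ contains each person at most once. A pair $(m,w)\in A\setminus M$ *blocks* $M$ if each of $m$ and $w$ is single or strictly prefers the other to his or her partner. A matching without blocking pairs is *stable*. We write $opt(I)$ for the largest size of a stable matching. An algorithm has *ratio* at most $\alpha$ if it always returns a stable matching $M$ with $opt(I)\le\alpha|M|$. Running times are for the word RAM.

We use the LP of [17] in a scaled form. Let $q$ assign a positive integer *quota* to each person. For $x\in\mathbb R^A$, let $x(p)$ be the sum of $x$ over the pairs containing person $p$, and let $|x|$ be the sum over all pairs. The program $LP(I,q)$ maximizes $|x|$ subject to $x\ge0$ and

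$$x(w)\le q(w)\qquad\forall w, \tag{1}$$

$$x(m)\le q(m)\qquad\forall m, \tag{2}$$

$$\frac1{q(m)}\sum_{j\succ_m w}x_{m,j}+\frac1{q(w)}\sum_{i\succeq_w m}x_{i,w}\ge1\qquad\forall (m,w)\in A. \tag{3}$$

When all quotas are 1, this is the relaxation $LP(I)$ of [17], and we denote its optimal value by $lp(I)$. The incidence vector of a stable matching is feasible for $LP(I)$, so $opt(I)\le lp(I)$. If $x$ is feasible for $LP(I)$ and all quotas equal $k$, then $kx$ is feasible for $LP(I,q)$.

Throughout the paper,
$$\gamma_k=(1+1/k)^{-k}.$$
This sequence decreases to $1/e$. Since $(1+1/k)^{k+1}\ge e$, we have $\gamma_k\le 1/e+1/(ek)$.

## 3 Approximation Algorithm

We define tickets for arbitrary quotas, as this is needed in Sec. 5. Each man $m$ has tickets $(m,1),\dots,(m,q(m))$. Ticket $(m,r)$ has *number* $r$ and *value*
$$v(m,r)=\bigl(1+1/q(m)\bigr)^{r-1}.$$
When all men have the same quota, comparing values is the same as comparing numbers.

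A ticket of $m$ has two *offers* to each woman on his list, one *unpromoted* and one *promoted*. The ticket ranks its unpromoted offers first, in the order of $m$'s list, and then its promoted offers in the same order. Fix an arbitrary order $\sigma$ of the men. A woman compares two offers by the first of the following rules that distinguishes them.

- (a) She prefers the offer of the man whom she strictly prefers.
- (b) She prefers a promoted offer to an unpromoted one.
- (c) She prefers the ticket of smaller value.
- (d) She prefers the man who comes first in $\sigma$.

These rules give a strict order of her offers.

An *assignment* $\mu$ is a set of offers containing at most one offer of each ticket and at most $q(w)$ offers to each woman $w$. We say that $w$ *holds* these offers. Let $d(p)$ be the number of offers in $\mu$ that involve person $p$. The assignment is *stable* if, for every offer $o\notin\mu$, either

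- the ticket of $o$ has an offer in $\mu$ that it prefers to $o$, or
- the woman $w$ of $o$ holds $q(w)$ offers and prefers all of them to $o$.

Algorithm 1 computes a stable assignment with all quotas equal to $k$ and then rounds it.

---

**Algorithm 1** GSA-T (Gale-Shapley Algorithm with Tickets)

**Input:** An instance $I$ and a power of two $k$
**Output:** A matching $M$

```
 1: Give every person quota k, and let μ := ∅
 2: while some ticket has no offer in μ and has not made all its offers do
 3:    Add to μ the best offer that this ticket has not yet made
 4:    if its woman now holds k+1 offers then delete her worst one from μ
 5: end while
 6: Let H be the multigraph with one edge (m,w) for each offer in μ from m to w
 7: repeat log₂ k times
 8:    Split the edges of H into two parts so that, at every vertex,
       the degrees in the two parts differ by at most one
 9:    Replace H by a part with at least half of the edges
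10: end repeat
11: return the set M of edges of H
```

---

Here is the intuition. GSA-LP consults the LP to decide which priority a man should have. In GSA-T, every man is present at all $k$ priority levels at once, with a $1/k$ share at each. If a woman keeps an unpromoted ticket with a large number, then every man she likes at least as much has placed all his smaller-numbered tickets with her or with women he prefers. The analysis charges against these tickets.

We say that a ticket of $m$ *stops by* $w$ if $\mu$ contains an unpromoted offer of this ticket to a woman $j\succeq_m w$.

**Lemma 1** *Let $\mu$ be a stable assignment, let $(m,w)\in A$, and let $t$ be a ticket of $m$.*

*(i) If $t$ does not stop by $w$, then $w$ holds $q(w)$ offers and prefers all of them to the unpromoted offer of $t$.*

*(ii) If $t$ has no offer in $\mu$, then $w$ holds $q(w)$ offers and prefers all of them to the promoted offer of $t$.*

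*Proof* In each case the named offer of $t$ to $w$ is not in $\mu$, and $t$ has no better offer in $\mu$. So the second alternative in the definition of stability holds. $\square$

**Proposition 1** *GSA-T runs in $O(k|A|)$ time. The assignment $\mu$ is stable, and $M$ is a stable matching with $|M|\ge|\mu|/k$.*

*Proof* Consider an offer outside the final $\mu$. If it was never made, its ticket has a better offer in $\mu$. If it was deleted, its woman held $k$ better offers at that moment, and her worst offer can only improve afterwards. Hence $\mu$ is stable.

Line 8 is the Euler partition of Gabow [10]. At each vertex, pair up the incident edges, leaving at most one unpaired. Each edge is paired at most once at its man and at most once at its woman. So the pairings are a union of two matchings on the edge set, and they form paths and even cycles. Coloring these alternately gives the split.

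After $s$ splits, every degree is at most $k/2^s$, with equality at the vertices whose initial degree was $k$. Hence $M$ is a matching, it covers every person $p$ with $d(p)=k$, and $|M|\ge|\mu|/k$.

Let $(m,w)\in A$. If every ticket of $m$ stops by $w$, then $m$ is matched in $M$ to a woman $j\succeq_m w$. Otherwise, by Lemma 1(i), $w$ holds $k$ offers, all from men $i\succeq_w m$, and she is matched to one of these men. In neither case does $(m,w)$ block $M$.

There are $2k|A|$ offers, and each is made at most once. Each woman keeps a Boolean array of her possible offers in her order of preference. After the ties have been sorted by $\sigma$ in one pass over the men, the position of an offer can be computed in constant time. Once she holds $k$ offers, the pointer to her worst one moves in one direction only. So Lines 1–5 take $O(k|A|)$ time. With $n\le2|A|$ persons, the $s$-th split takes $O(nk/2^{s})$ time, so Lines 6–11 take $O(nk)$ time. $\square$

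As an example, consider the following instance from [19, 17], on which Király's algorithm may return only two pairs. Parentheses denote a tie.

$$\begin{array}{ll} m_1: & w_1\\ m_2: & w_2\ w_1\\ m_3: & w_2\ w_3\end{array}\qquad\qquad\begin{array}{ll} w_1: & m_2\ m_1\\ w_2: & (m_2\ m_3)\\ w_3: & m_3\end{array}$$

Let $k=2$. Woman $w_2$ keeps the first tickets of $m_2$ and $m_3$. Their second tickets go to $w_1$ and $w_3$, and $w_1$ also keeps one ticket of $m_1$. Thus $H$ is the path $m_1-w_1-m_2-w_2-m_3-w_3$, and the larger part of its split is the optimal matching of size three.

## 4 Analysis of the Approximation Ratio

### 4.1 Overview of the Analysis

The analyses in [17, 15, 3] count short augmenting paths. We instead compare the assignment $\mu$ directly with a feasible solution of the LP. The key lemma is the following.

**Lemma 2** *Suppose that $q(m)\ge k$ for every man $m$, where $k$ is a positive integer. If $\mu$ is a stable assignment and $x$ is feasible for $LP(I,q)$, then $|x|\le(1+\gamma_k)|\mu|$.*

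Let all quotas be $k$, and apply Lemma 2 to $k$ times an optimal solution of $LP(I)$. With Proposition 1, this gives
$$k\cdot lp(I)\le(1+\gamma_k)|\mu|\le(1+\gamma_k)\,k|M|.$$
For $0<\varepsilon\le1$, the least power of two $k\ge1/\varepsilon$ has $\gamma_k\le1/e+\varepsilon$. Thus we obtain our main theorem.

**Theorem 1** *On an instance with one-sided ties, and for $k$ a power of two, GSA-T returns in $O(k|A|)$ time a stable matching $M$ with*
$$opt(I)\le lp(I)\le\bigl(1+(1+1/k)^{-k}\bigr)|M|.$$
*In particular, for $0<\varepsilon\le1$, the ratio $1+1/e+\varepsilon$ is achieved deterministically in $O(|A|/\varepsilon)$ time.*

### 4.2 Proof of Lemma 2

Give ticket $(m,r)$, and each of its offers, the *price*
$$\pi(m,r)=\min\{1,\ \gamma_k\,v(m,r)\}. \tag{4}$$
For $(m,w)\in A$, let $B(m,w)$ be the set of unpromoted offers that $w$ holds from men $i$ with $m\succeq_w i$. Define

$$P(m,w)=\frac1{q(w)}\Bigl(q(w)-d(w)+\sum_{o\in B(m,w)}\pi(o)\Bigr),$$

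$$Q(m,w)=\frac1{q(m)}\sum_{r:\ (m,r)\text{ stops by }w}\pi(m,r).$$

Thus $P$ measures the places of $w$ that are empty or hold an unpromoted offer from a man no better than $m$. The quantity $Q$ measures the tickets that $m$ has placed, without promotion, with $w$ or with better women. The next two lemmas bound $P-Q$ from opposite sides. The first uses only the feasibility of $x$, and the second uses only the stability of $\mu$.

**Lemma 3** *For any nonnegative prices,*
$$\sum_{(m,w)\in A}x_{m,w}\bigl(P(m,w)-Q(m,w)\bigr)\ge|x|-|\mu|.$$

**Lemma 4** *For the prices (4) and every $(m,w)\in A$,*
$$P(m,w)-Q(m,w)\le\gamma_k\,\frac{d(m)}{q(m)}.$$

*Proof of Lemma 2* By Lemmas 3 and 4 and Constraint (2),
$$|x|-|\mu|\le\gamma_k\sum_m x(m)\frac{d(m)}{q(m)}\le\gamma_k\sum_m d(m)=\gamma_k|\mu|.\qquad\square$$

### 4.3 Proof of Lemma 3

By Constraint (1), the empty places contribute
$$\sum_w x(w)\Bigl(1-\frac{d(w)}{q(w)}\Bigr)\ge|x|-\sum_w d(w)=|x|-|\mu|$$
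to the sum. Every other term is a multiple of the price of an unpromoted offer in $\mu$. It suffices to show that each such price has a nonnegative total coefficient.

Let $o\in\mu$ be an unpromoted offer from $m$ to $w$. Its price occurs in $P(i,w)$ for the men $i\succeq_w m$, in $Q(m,j)$ for the women $j$ with $w\succeq_m j$, and nowhere else. Its coefficient is therefore

$$\frac1{q(w)}\sum_{i\succeq_w m}x_{i,w}-\frac1{q(m)}\sum_{j:\ w\succeq_m j}x_{m,j}
=\frac1{q(w)}\sum_{i\succeq_w m}x_{i,w}+\frac1{q(m)}\sum_{j\succ_m w}x_{m,j}-\frac{x(m)}{q(m)}.$$

This is nonnegative by Constraints (3) and (2). $\square$

### 4.4 Proof of Lemma 4

First suppose that $d(m)<q(m)$, so that some ticket of $m$ has no offer in $\mu$. By Lemma 1(ii), $d(w)=q(w)$, and $w$ prefers every offer she holds to a promoted offer from $m$. By rules (a) and (b), $B(m,w)$ is empty. Hence $P(m,w)=0$, and the inequality holds.

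Now suppose that $d(m)=q(m)$. We must show that $P(m,w)\le Q(m,w)+\gamma_k$. Extend the formulas for $v(m,r)$ and $\pi(m,r)$ to $r=q(m)+1$. Since $q(m)\ge k$, we have
$$\pi(m,q(m)+1)=\min\{1,\gamma_k/\gamma_{q(m)}\}=1.$$
Let $r$ be the smallest number of a ticket of $m$ that does not stop by $w$, and let $r=q(m)+1$ if there is none. We claim that
$$P(m,w)\le\pi(m,r). \tag{5}$$

If $r=q(m)+1$, then (5) holds because every price is at most 1. Otherwise, Lemma 1(i) shows that $d(w)=q(w)$ and that $w$ prefers every offer in $B(m,w)$ to the unpromoted offer of $(m,r)$. By the definition of $B(m,w)$, this preference cannot come from rule (a) or (b). So each offer in $B(m,w)$ has value at most $v(m,r)$, and hence price at most $\pi(m,r)$. There are at most $q(w)$ such offers, which proves (5).

Next, let
$$S_s=\gamma_k+\frac1{q(m)}\sum_{u<s}\pi(m,u).$$
We have $S_1=\pi(m,1)$. If $S_s\ge\pi(m,s)$, then
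$$S_{s+1}=S_s+\frac{\pi(m,s)}{q(m)}\ge\Bigl(1+\frac1{q(m)}\Bigr)\pi(m,s)\ge\pi(m,s+1).$$
By induction, $S_r\ge\pi(m,r)$. Tickets $1,\dots,r-1$ of $m$ all stop by $w$, so
$$Q(m,w)+\gamma_k\ge S_r\ge\pi(m,r)\ge P(m,w).\qquad\square$$

### 4.5 Ties of Bounded Length

Prices occur only in the analysis, so we may adapt them to the instance without changing the algorithm.

**Theorem 2** *Suppose that ties are one-sided and have length at most $L$, where $L\ge2$. Then the output of GSA-T satisfies*
$$lp(I)\le\bigl(1+(1-1/L)^L+1/k\bigr)|M|.$$
*In particular, the ratio $1+1/e$ is achieved in $O(L|A|)$ time.*

*Proof* Let $\lambda=1-1/L$. Define $\varphi(t)=\lambda^{L-\lceil Lt\rceil}$ for $0<t\le1$ and $\varphi(t)=0$ for $t\le0$. This function is nondecreasing and at most 1. Let
$$\Phi(t)=\int_{-\infty}^t\varphi(u)\,du\qquad\text{and}\qquad h(t)=L\bigl(\Phi(t)-\Phi(t-1/L)\bigr)-\Phi(t).$$
On $[0,1/L]$, the function $h$ increases from $0$ to $\lambda^L$. On $[1/L,1]$ it is constant, because $\varphi(t-1/L)=\lambda\varphi(t)$ for $t>1/L$. Hence $h\le\lambda^L$ on $[0,1]$, and $1-\Phi(1)=h(1)=\lambda^L$.

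Define $P$ and $Q$ as before, but with the prices
$$\pi(m,r)=k\bigl(\Phi(r/k)-\Phi((r-1)/k)\bigr)\in[0,1].$$
We show that Lemma 4 holds with $\lambda^L+1/k$ in place of $\gamma_k$. The case $d(m)<k$ is unchanged. If $d(m)=k$, choose $r$ as in Sec. 4.4, so that $Q(m,w)\ge\Phi((r-1)/k)$. If $r=k+1$, then $P(m,w)\le1=\Phi(1)+\lambda^L$, which suffices.

Let $r\le k$ and $\tau=r/k$. As in Sec. 4.4, $w$ has no empty place, and every offer in $B(m,w)$ has number at most $r$ and comes from a man in the tie of $m$. Let $N(t)$ be the number of these offers with number $\lceil kt\rceil$. Then
$$0\le N(t)\le L,\qquad\int_0^\tau N(t)\,dt\le1,\qquad P(m,w)=\int_0^\tau N(t)\varphi(t)\,dt.$$
Since $\varphi$ is nonnegative and nondecreasing, the last integral is at most its value for density $L$ on $[\tau-1/L,\tau]$. Therefore
$$P(m,w)\le L\bigl(\Phi(\tau)-\Phi(\tau-1/L)\bigr)\le\Phi(\tau)+\lambda^L\le Q(m,w)+1/k+\lambda^L.$$
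Lemma 3 applies to these prices, so the first claim follows as in Secs. 4.1 and 4.2.

For the second claim, comparing the series term by term gives
$$-\ln\lambda^L=1+\sum_{s\ge1}\frac1{(s+1)L^s}\ \ge\ 1+\sum_{s\ge1}\frac1{s(2L)^s}=1-\ln\Bigl(1-\frac1{2L}\Bigr).$$
Thus $\lambda^L\le1/e-1/(2eL)$, and it suffices to take the least power of two $k\ge2eL$. $\square$

## 5 The Hospitals/Residents Problem

In this problem, each hospital may be matched to as many residents as its *capacity*. An acceptable pair outside the matching blocks it if two conditions hold. The resident is unmatched or strictly prefers the hospital, and the hospital has a free seat or strictly prefers the resident to one of its residents. We show that large capacities make the rounding step unnecessary, whichever side has the ties.

### 5.1 Ties in Residents' Lists

Here the hospitals have strict lists and play the role of men, and the residents play the role of women. A mechanism is *strategy-proof for residents* if no resident can obtain a strictly better outcome by submitting a false list.

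Let $q(m)$ be the capacity of hospital $m$, so that its tickets are its seats. Let $q(w)=1$ for every resident, and fix $\sigma$ in advance. Tickets and residents now form a one-to-one market with strict preferences, in which the offers are the contracts.

We use the following special case of the results of Hatfield and Milgrom [14]. In a one-to-one market with contracts and strict preferences, the Gale-Shapley algorithm returns a stable set of contracts, and truthful reporting is a dominant strategy for the proposing side.

Our mechanism runs this algorithm with the residents proposing, and obtains a stable assignment $\mu$. It assigns each resident to the hospital whose offer she holds. The running time is polynomial in $|A|$ and the total capacity.

**Theorem 3** *Suppose that the hospitals' lists are strict and every capacity is at least the positive integer $c$. Then the above deterministic mechanism returns a stable matching, is strategy-proof for residents, and has ratio at most $1+(1+1/c)^{-c}$.*

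*Proof* Let $M$ be the output, so that $|M|=|\mu|$. Let $(m,w)\in A\setminus M$. If every ticket of $m$ stops by $w$, then $m$ is filled with residents whom it strictly prefers to $w$. Otherwise, by Lemma 1(i), $w$ is assigned to a hospital $i\succeq_w m$. So $M$ is stable.

A resident's report determines only which offers she finds acceptable and how she orders them. It affects neither the way a ticket compares two offers nor the orders of the other residents. By [14], a false report cannot give her a better outcome in her true order of offers. By rule (a), it therefore cannot give her a strictly better hospital, or an acceptable hospital when she would otherwise be unmatched.

Let $x$ be the incidence vector of a largest stable matching. It satisfies (1) and (2). Consider $(m,w)\in A$. If this matching assigns $w$ to a hospital $i\succeq_w m$, then the second term of (3) is 1. Otherwise, stability forces $m$ to have $q(m)$ residents whom it strictly prefers to $w$, and the first term is 1. Thus $x$ is feasible for $LP(I,q)$, and Lemma 2 gives $opt(I)\le(1+\gamma_c)|M|$. $\square$

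### 5.2 Ties in Hospitals' Lists

Now the residents are the men, and the hospitals are the women. Let $c_w$ be the capacity of $w$.

**Lemma 5** *Let $k$ be a positive integer. Set $q(m)=k$ for every resident and $q(w)=kc_w$ for every hospital. Then every stable assignment $\mu$ satisfies $k\cdot opt(I)\le(1+\gamma_k)|\mu|$.*

*Proof* We use the standard cloning construction (see [16]). Form a one-to-one instance $I'$ by replacing each $w$ with clones $w_1,\dots,w_{c_w}$. Each clone has the list of $w$, and each resident lists the clones consecutively in this order. A stable matching of $I'$ gives one of $I$ of the same size. Conversely, a stable matching of $I$ gives one of $I'$ when the residents of $w$ are handed to $w_1,w_2,\dots$ from best to worst. So $opt(I')=opt(I)$.

Give the best $k$ offers held by $w$ to $w_1$, the next $k$ to $w_2$, and so on. We claim that the resulting assignment $\mu'$ is stable for $I'$ with all quotas $k$. Let $o\notin\mu'$ be an offer to $w_s$ whose ticket has no better offer in $\mu'$. If the corresponding offer to $w$ is in $\mu$, then it was given to a later clone, so $w_s$ holds $k$ better offers. If it is not in $\mu$, then by the stability of $\mu$, hospital $w$ holds $kc_w$ better offers, and $w_s$ holds $k$ of them. This proves the claim, and Lemma 2 applied to $\mu'$ gives the bound. $\square$

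We can run Lines 2–5 of GSA-T with these quotas and then apply Lines 6–11 to $\mu'$. Only the clones that hold an offer need to be created. The proof of Proposition 1 then gives the following.

**Corollary 1** *If the residents' lists are strict, the ratio $1+\gamma_k$ is achieved in $O(k|A|)$ time, for arbitrary capacities and every power of two $k$.*

For $k=1$ there is no rounding, and this is Király's algorithm with the remaining ties broken by $\sigma$. We now let $\sigma$ be a lottery.

**Theorem 4** *Suppose that the residents' lists are strict and every capacity is at least $c\ge1$. Run the algorithm of Corollary 1 with $k=1$ and a uniformly random order $\sigma$. Then the output $M$ is stable, and*
$$\mathbb E|M|\ge\Bigl(1-\frac1{2\sqrt c}\Bigr)\frac{opt(I)}{1+1/e}.$$

*Proof* Stability follows from Corollary 1. For the size, we compare the algorithm with a random sample from an assignment with many tickets.

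Fix a positive integer $K$ and an order $\sigma_0$. Let $\mu$ be a stable assignment for $\sigma_0$ with quotas $q(m)=K$ and $q(w)=Kc_w$. Choose one ticket of each resident, uniformly and independently. Let $\sigma$ order the residents by their chosen numbers, and by $\sigma_0$ when these are equal.

Identify each chosen ticket with the resident's only ticket in the one-ticket market with order $\sigma$. This preserves all preferences among offers. Let $\nu$ consist of the offers in $\mu$ that belong to chosen tickets. Let $\rho$ be the stable assignment that the algorithm computes for $\sigma$. Write $\nu(w)$ and $\rho(w)$ for the offers to $w$, and let $Y_w=|\nu(w)|$, which may exceed $c_w$. With $z^+=\max\{z,0\}$, we claim that
$$|\rho|\ge|\nu|-\sum_w(Y_w-c_w)^+. \tag{6}$$

Let $T$ be the set of residents who have an offer in $\nu$ and have either a worse offer or no offer in $\rho$. Let $a_w$ and $b_w$ be the numbers of offers from $T$ in $\nu(w)$ and $\rho(w)$, respectively.

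Suppose that $a_w>0$, and let $o\in\nu(w)$ come from $T$. By the stability of $\rho$, the set $\rho(w)$ consists of $c_w$ offers that $w$ prefers to $o$. Let $o'\in\rho(w)\setminus\nu(w)$. Then $o'\notin\mu$, although $w$ holds the worse offer $o$ in $\mu$. By the stability of $\mu$, the ticket of $o'$ has a better offer in $\mu$, so its resident belongs to $T$. Hence
$$a_w\le|\nu(w)\setminus\rho(w)|=|\rho(w)\setminus\nu(w)|+Y_w-c_w\le b_w+Y_w-c_w.$$
Thus $a_w-b_w\le(Y_w-c_w)^+$, and this also holds when $a_w=0$. The sum $\sum_w(a_w-b_w)$ counts the residents who have an offer in $\nu$ and none in $\rho$. This proves (6).

The variable $Y_w$ is a sum of independent indicators, one per resident. Its mean is $y=d(w)/K\le c_w$, and its variance is at most $y$. With $g=c_w-y$, the Cauchy-Schwarz inequality gives
$$\mathbb E(Y_w-c_w)^+=\frac{\mathbb E|Y_w-c_w|-g}2\le\frac{\sqrt{y+g^2}-g}2=\frac{y}{2R},\qquad\text{where }R=\sqrt{y+g^2}+g.$$
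Since $y+g\ge1$, we have $R\ge1/2$. Therefore $R^2=y+2gR\ge y+g\ge c$. Taking expectations in (6) and using Lemma 5, we obtain
$$\mathbb E|\rho|\ge\Bigl(1-\frac1{2\sqrt c}\Bigr)\frac{|\mu|}K\ge\Bigl(1-\frac1{2\sqrt c}\Bigr)\frac{opt(I)}{1+\gamma_K}.$$

Finally, let $K\to\infty$. The chosen numbers are distinct with probability tending to 1, and conditioned on this event $\sigma$ is uniform. Since $\gamma_K\to1/e$, the theorem follows. $\square$

For $c\ge33$, this bound exceeds the guarantee $\frac23\,opt(I)$ that holds for every order $\sigma$.

## 6 Integrality Gaps and a Lower Bound

We return to the one-to-one problem. Iwama et al. [17, Sec. 5.1] construct, for every $L\ge2$, an instance with one-sided ties of length $L$ and $opt(I)=L$. They also give a rational feasible solution of $LP(I)$ with value $L(1+(1-1/L)^L)$. They point out that an integrality gap does not by itself bound the ratio of an algorithm. We show that it does for a natural class of algorithms. The argument uses graph covers, as in lower bounds for anonymous networks [2] and in the study of LP decoding [27].

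An *$N$-fold cover* of $I$ has $N$ copies of each person. For every $(m,w)\in A$, its acceptable pairs between copies of $m$ and copies of $w$ form a perfect matching, and it has no other acceptable pairs. Preferences are inherited from $I$, so tie lengths are preserved. The *lift* of a matching $M$ of $I$ consists of the $N|M|$ acceptable pairs lying over the pairs of $M$.

An algorithm may leave some choices unspecified, such as the order of proposals, and its ratio is the worst case over these choices. We call it *liftable* if, whenever $M$ is a possible output on $I$, the lift of $M$ is a possible output on every cover of $I$.

GSA-T is liftable. Order the copies of the men consistently with $\sigma$, repeat every proposal in all $N$ copies, and lift every split. Repeating proposals shows in the same way that Király's algorithm is liftable. For GSA-LP we also need the lift of an optimal LP solution to be optimal. This holds because averaging a feasible solution of the cover over the copies gives a feasible solution of $LP(I)$.

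**Lemma 6** *For every rational feasible solution $x$ of $LP(I)$, there are an integer $N$ and an $N$-fold cover of $I$ with a stable matching of size $N|x|$.*

*Proof* Choose $N$ so that $Nx$ is integral. For each $(m,w)\in A$, put the label $(m,w)$ on $Nx_{m,w}$ copies of $m$ and on equally many copies of $w$. By (1) and (2), this can be done with at most one label per copy.

Fix $(m,w)\in A$. Call a copy of $m$ *eager* if it has no label $(m,j)$ with $j\succeq_m w$. Call a copy of $w$ *content* if it has a label $(i,w)$ with $i\succeq_w m$ and $i\ne m$. By (3), the number of eager copies is
$$N\Bigl(1-\sum_{j\succ_m w}x_{m,j}-x_{m,w}\Bigr)\le N\Bigl(\sum_{i\succeq_w m}x_{i,w}-x_{m,w}\Bigr),$$
and the right-hand side is the number of content copies. So we can choose the perfect matching over $(m,w)$ as follows. Join the copies labeled $(m,w)$ to each other, join each eager copy to a content copy, and join the remaining copies arbitrarily.

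The acceptable pairs whose two members have the same label form a matching of size $N|x|$. In any acceptable pair in which the man would gain, he is eager, so the woman is content and would not gain. Hence this matching is stable. $\square$

**Theorem 5** *For $L\ge2$, every liftable algorithm has ratio at least $1+(1-1/L)^L$ on instances with one-sided ties of length at most $L$. With no bound on the tie length, its ratio is at least $1+1/e$.*

*Proof* Apply Lemma 6 to the instance and the solution of [17] described above. Any output on $I$ has size at most $L$, so some possible output on the cover has size at most $NL$. The cover has a stable matching of size $NL(1+(1-1/L)^L)$. Letting $L\to\infty$ gives the second claim. $\square$

## 7 Concluding Remarks

We have shown that, for one-sided ties, a fixed numbering of proposals comes arbitrarily close to the guarantee of priorities computed from the LP. Two questions remain.

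The first is whether Király's algorithm with a single lottery has expected ratio $1+1/e$ when all capacities are one. Theorem 4 does not settle this. The proof of Lemma 4 does not carry over, because it needs all priority levels of a man to be present in the same assignment. A positive answer would remove the $\varepsilon$ from the linear-time bound at the cost of randomization.

The second is whether the ratio in Theorem 3 is optimal among deterministic strategy-proof mechanisms for any $c\ge2$, as it is for $c=1$ [13].
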